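\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Examples}[Theorem]{Examples}
\newtheorem*{notation}{Notation}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}

\title{Walraswap with multi-token AMMs:\\ existence and complexity of clearing prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fundamental theorem of Walraswap settles two-token orders at a single price vector, together with the optimal swaps at two-token automated market makers (AMMs), provided that the tokens are strongly connected. We replace connectivity by a necessary and sufficient condition, and we allow any number of tokens in each order and each pool. Orders are continuous and satisfy weak gross substitutability (WGS). Pools are convex, with unique optimal swaps and finite initial exchange rates; this includes Balancer and StableSwap pools with fees. We prove that if the orders can be settled at uniform prices using any swaps at all, then they can be settled using swaps that are optimal at the batch prices, with a positive surplus of every token for which some settlement has one.

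For pools whose tokens are substitutes, such as Balancer pools, we construct a virtual agent that satisfies WGS. The resulting equilibria all have the same trades. Under evaluation and Lipschitz assumptions, prices with deficits at most $\eps$ can then be found in time polynomial in the input size and $\log(1/\eps)$. For StableSwap pools whose number of tokens and amplification are part of the input, the same task is PPAD-hard.
\end{abstract}

\section{Introduction}

A batch exchange executes all of its orders at one price vector, so that the position of an order in the block has no effect on its outcome. SPEEDEX \cite{Speedex} finds such prices as a Walrasian equilibrium. Ramseyer, Goyal, Goel and Mazi\`eres \cite{Augmenting} add constant function market makers to the batch and give a convex program for agents that trade two tokens. In Walraswap, Yuhjtman \cite{Walraswap} considers \emph{external} AMMs, which keep their own pricing rules and fees. His fundamental theorem \cite[Theorem 6.4]{Walraswap} provides a price vector at which the orders, together with the swaps that are most valuable at those prices, leave no token in deficit. We call such a vector a \emph{clearing price}.

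That theorem and its relative \cite[Theorem C.6]{Augmenting} are the closest results we know. Both concern two-token AMMs, so they do not cover the multi-token pools of Balancer \cite{Bal} and Curve \cite{Curve}. The fundamental theorem also needs a strongly connected graph of tokens, which a single order selling an otherwise untraded token destroys. Exactly when does a clearing price exist, and can one still be computed when pools hold more than two tokens?

Our main result, Theorem \ref{thm:main}, answers the first question for continuous orders satisfying weak gross substitutability (WGS) and for convex pools with unique optimal swaps and finite initial rates. An obvious necessary condition is that the orders can be settled at some uniform prices using some swaps, however inefficient. We show that this condition is sufficient. Moreover, a single clearing price gives a positive surplus of every token for which any settlement does. For two-token orders the condition takes an explicit form (Corollary \ref{cor:pairwise}), and it always holds if every order has a limit price.

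The answer to the second question depends on the pools.

\medskip
(a) Call a pool \emph{substitutable} if raising the price of one token never increases the optimal withdrawal of another. Weighted (Balancer) pools with fees are substitutable. The profit of a substitutable pool can be divided among its tokens so that the remaining trade is a WGS agent (Theorem \ref{thm:virtual}). For markets that are Lipschitz and can be evaluated efficiently, this gives a polynomial-time algorithm for prices with arbitrarily small deficits (Theorem \ref{thm:algorithm}).

(b) For StableSwap (Curve) pools, finding such prices is PPAD-hard when the number of tokens per pool and the amplification are part of the input (Theorem \ref{thm:hard}).

\subsection{Paper structure and by-products}

Section \ref{sec:supply} introduces orders. Section \ref{sec:existence} studies sequences of approximate equilibria. Its main tool is Lemma \ref{lem:split}, which splits a WGS market in two when some prices tend to zero. Section \ref{sec:amms} introduces pools and their virtual agents. As a by-product, it characterizes substitutable pools by the existence of WGS virtual agents. Section \ref{sec:batch} proves the main theorem and shows that it can fail without its hypotheses. Section \ref{sec:computation} treats computation, and Section \ref{sec:protocol} lists consequences for the protocol. The hardness proof is in Appendix \ref{app:hard}.

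\begin{notation}
$I_n=\{1,\dots,n\}$ is the set of tokens, $n\ge1$. For $I\subset I_n$ we put $\PP_I=(\R_{>0})^I$, and $\PP_n=\PP_{I_n}$. We write $\Delta$ for the unit simplex and $\Delta_a=\{p\in\Delta: p_i\ge a\ \forall i\}$. Inequalities between vectors, $\wedge$ and $\vee$ are coordinatewise, and $x_I$ is the restriction of $x$ to $I$.
\end{notation}

\section{Supply functions}\label{sec:supply}

Throughout, a positive coordinate is an amount delivered to the batch and a negative coordinate is an amount taken from it.

\begin{Definition}
A \emph{supply function} is a continuous map $\varphi:\PP_n\to\R^n$ that is homogeneous of degree $0$, is bounded above, and satisfies Walras's law $p\cdot\varphi(p)=0$. A map $\chi:\PP_n\to\R^n$ satisfies \emph{WGS} if
\[
p\le q,\quad p_i=q_i\quad\Longrightarrow\quad \chi_i(q)\le\chi_i(p).
\]
A \emph{trade order} is a supply function that satisfies WGS.
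\end{Definition}

These classes are closed under addition. The admissible orders of \cite{Walraswap} are trade orders with two further properties, which we do not require: they involve only two tokens, and the values $p_i\varphi_i(p)$ extend continuously to the boundary.

\begin{Lemma}\label{lem:log}
For every trade order $\varphi$ and all $p,q\in\PP_n$,
\[
q\cdot\varphi(p)\le\sum_i q_i\varphi_i(q)\log\frac{q_i}{p_i}.
\]
\end{Lemma}

\begin{proof}
For $t>0$ let $A_t=\{i:p_i<tq_i\}$ and $m=p\wedge tq$. By WGS, $\varphi_i(m)\ge\varphi_i(p)$ for $i\in A_t$, and $\varphi_i(m)\ge\varphi_i(q)$ for $i\notin A_t$. Walras's law at $m$ and at $q$ gives
\[
\sum_{i\in A_t}p_i\varphi_i(p)\le-t\sum_{i\notin A_t}q_i\varphi_i(q)=t\sum_{i\in A_t}q_i\varphi_i(q).
\]
Integrate against $dt/t^2$ over $(0,B)$, where $B>\max_i p_i/q_i$. We obtain
\[
\sum_i p_i\varphi_i(p)\Big(\frac{q_i}{p_i}-\frac1B\Big)\le\sum_i q_i\varphi_i(q)\Big(\log B+\log\frac{q_i}{p_i}\Big).
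\]
The terms containing $B$ vanish by Walras's law.
\end{proof}

When $\varphi(q)=0$, this is the weak form of the inequality of Arrow, Block and Hurwicz \cite{ABH}. Sums of traded values times logarithms of prices also underlie the convex programs of \cite{DGV,Augmenting,Walraswap}.

\subsection{Pairwise supply functions}

An order on two tokens $i,j$ is \emph{pairwise} if it has the form
\[
\varphi_j(p)=g(p_i/p_j),\qquad \varphi_i(p)=-\frac{p_j}{p_i}\,g(p_i/p_j),
\]
with all other coordinates zero. It is \emph{piecewise linear} if $g$ is. We use three examples from \cite[\S 2.1]{Walraswap}, all of which satisfy WGS.

\begin{Examples}\label{ex:orders}
(I) A \emph{market order} selling $b>0$ units of $j$ for $i$ has $g\equiv b$.

(II) A \emph{continuous limit order} of size $b$ selling $j$ for $i$ has $g=b$ on $(0,r_1]$ and $g=0$ on $[r_2,\infty)$, with linear interpolation between $r_1<r_2$.

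(III) A \emph{peg} of depth $L>0$ has $g(r)=L(1-r)$.
\end{Examples}

\section{Existence of equilibrium}\label{sec:existence}

Adding a small Cobb--Douglas agent is a standard way to force an equilibrium to exist. The map below is a variant of the one in \cite[Theorem 3.4]{Walraswap}.

\begin{Lemma}\label{lem:perturb}
Let $\Phi$ be a supply function with coordinates at most $M\ge0$. Let $\eps>0$ and $a=\eps/(n(M+\eps))$. There is $q\in\Delta_a$ such that
\begin{equation}\label{eq:perturb}
\Phi_i(q)=\eps\Big(\frac1{nq_i}-1\Big)\qquad(i\in I_n).
\end{equation}
\end{Lemma}

\begin{proof}
By Walras's law, $\rho_i(p)=\big(p_i(M-\Phi_i(p))+\eps/n\big)/(M+\eps)$ defines a continuous map from $\Delta_a$ to itself. Brouwer's theorem gives a fixed point, and it satisfies \eqref{eq:perturb}.
\end{proof}

An \emph{approximating sequence} for $\Phi$ is a sequence $p^k$ of such points, for parameters $1\ge\eps_k\to0$, that converges to some $\bar p\in\Delta$. One exists by compactness. Since $\Phi(p^k)\ge-1$, whenever $\Phi$ is a finite sum of supply functions, each summand is bounded along the sequence.

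\begin{Definition}
A supply function $\varphi$ \emph{connects} $i\to j$ if $\varphi(p^k)$ is unbounded whenever $p^k\in\PP_n$ converges to a vector $\bar p$ with $\bar p_i=0<\bar p_j$. A finite family of supply functions is \emph{connected} if these arrows form a strongly connected graph on $I_n$.
\end{Definition}

If $\varphi$ connects $i\to j$ in the sense of \cite[Definition 3.1]{Walraswap}, then $p^k_i\varphi_i(p^k)$ has a negative limit, so $\varphi$ also connects $i\to j$ in our sense. The next statement is a classical boundary argument; compare \cite{Neuefeind}.

\begin{Proposition}\label{prop:connected}
The sum $\Phi$ of a connected family has a zero in $\PP_n$.
\end{Proposition}

\begin{proof}
Take an approximating sequence. If $\bar p$ had a zero coordinate, some arrow would lead from a zero coordinate to a positive one, and a summand would be unbounded. Hence $\bar p\in\PP_n$, and \eqref{eq:perturb} gives $\Phi(\bar p)=0$.
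\end{proof}

Without connectivity, $\bar p$ may lie on the boundary. The following lemma describes this case.

\begin{Lemma}[Splitting]\label{lem:split}
Let $\varphi$ be a trade order and let $p^k\in\PP_n$ converge to $\bar p$. Suppose that $T=\{i:\bar p_i>0\}$ and $J=I_n\setminus T$ are nonempty, that $\varphi(p^k)$ is bounded, and that $\varphi_T(p^k)\to0$. Write vectors as $(x_T,x_J)$.

(a) $\bar p\cdot\varphi(p)\le0$ for all $p\in\PP_n$.

(b) If $\varphi_T(p)=0$, then $\varphi(L\bar p_T,p_J)=\varphi(p)$ for all $L>\max_{i\in T}p_i/\bar p_i$.

(c) If $\varphi_T$ vanishes at some point, there is a trade order $\varphi'$ on $\PP_J$ such that, for each $u\in\PP_J$,
\[
\varphi(L\bar p_T,u)=(0,\varphi'(u))\quad\text{for all sufficiently large }L.
\]
\end{Lemma}

\begin{proof}
(a) Apply Lemma \ref{lem:log} with $q=p^k$. On the right side, the terms with $i\in T$ tend to zero because $\varphi_i(p^k)\to0$. The others tend to zero because $\varphi(p^k)$ is bounded and $t\log t\to0$ as $t\to0$.

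(b) Let $m=(L\bar p_T,p_J)$. For large $k$, the vector $m^k=p\vee Lp^k$ agrees with $Lp^k$ on $T$ and with $p$ on $J$. Thus $m^k\to m$, and WGS gives
\[
\varphi_T(m^k)\le\varphi_T(p^k),\qquad \varphi_J(m^k)\le\varphi_J(p).
\]
In the limit, $\varphi(m)\le\varphi(p)$. On the other hand, $\varphi_T(p)=0$ implies
\[
m\cdot\varphi(p)=p\cdot\varphi(p)=0=m\cdot\varphi(m).
\]
Since $m\in\PP_n$, it follows that $\varphi(m)=\varphi(p)$.

(c) By (b), $\varphi_T$ vanishes at a point $(L_0\bar p_T,w)$. Let $u\in\PP_J$ and $L\ge L(u):=L_0\max_{j\in J}u_j/w_j$. Then $(L\bar p_T,u)\le\frac{L}{L_0}(L_0\bar p_T,w)$, with equality on $T$. WGS gives $\varphi_T(L\bar p_T,u)\ge0$, and (a) forces equality. By (b), $\varphi(L\bar p_T,u)$ is therefore constant for $L\ge L(u)$. Call its $J$-part $\varphi'(u)$. Since $L(u)$ is locally bounded, $\varphi'$ is continuous. It inherits homogeneity, the upper bound, Walras's law and WGS from $\varphi$.
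\end{proof}

\section{Multi-token AMMs and their associated supply functions}\label{sec:amms}

We describe an AMM by the set of trades that it accepts.

\begin{Definition}\label{def:pool}
A \emph{pool} on a nonempty set of tokens $I$ is a closed convex set $Y\subset\R^I$, with \emph{profit function} $\pi(p)=\sup_{z\in Y}p\cdot z$ for $p\in\R^I_{\ge0}$, such that:

(a) $0\in Y$, $Y$ is bounded above, and $z'\le z\in Y$ implies $z'\in Y$.

(b) For $p\in\PP_I$ the supremum is attained at exactly one point $y(p)$, the \emph{optimal swap}.

(c) There is a \emph{spot price}, that is, a vector $q\in\PP_I$ with $\pi(q)=0$.

(d) If $p$ has both zero and positive coordinates and $\pi(p)=0$, then $\pi$ vanishes on a neighborhood of $p$ in $\R^I_{\ge0}$.
\end{Definition}

Conditions (c) and (d) are what we mean by finite initial rates. For a swap function $f$ they amount to $f'(0)<\infty$. We regard trades as vectors in $\R^n$ by adding zeros, and $\pi,y$ as functions of all $n$ prices.

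The function $\pi$ is nonnegative, finite, convex, lower semicontinuous and homogeneous of degree $1$. The sets $\{z\in Y:p\cdot z\ge0\}$ are bounded, locally uniformly in $p\in\PP_I$. Hence (b) implies that $y$ is continuous, and $y=\nabla\pi$ on $\PP_I$. By uniqueness, $y(q)=0$ at every spot price.

\begin{Examples}\label{ex:pools}
(I) \emph{One-way AMMs.} Let $f:\R_{\ge0}\to\R_{\ge0}$ be nonzero, nondecreasing, bounded and concave, strictly concave where it is below its supremum, with $f(0)=0$ and $f'(0)<\infty$. This is the most general AMM function of \cite[Appendix A]{Walraswap}. For $r>0$, the function $f(x)-rx$ has a unique maximizer $h(r)$. The set $Y=\{(-x,t):x\ge0,\ t\le f(x)\}$ is a pool with
\[
y(p)=\big(-h(r),f(h(r))\big),\qquad r=p_{\rm in}/p_{\rm out}.
\]
Conditions (c) and (d) hold because $\pi(p)=0$ exactly when $p_{\rm in}\ge f'(0)p_{\rm out}$.

\smallskip
(II) \emph{Constant function pools with fees}, as in \cite{Routing}. Let $D\subset\PP_I$ be open, convex and upward closed. Let $U:D\to\R$ be strictly concave and $C^1$, with positive partial derivatives. Fix reserves $R\in D$, and assume that $K=\{x\in D:U(x)\ge U(R)\}$ is closed in $\R^I$. Given fee factors $0<\gamma\le1\le\gamma'$ for deposits and withdrawals, apply $\tau(t)=\max(\gamma t,\gamma't)$ coordinatewise and put
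\[
Y=\{z:R-\tau(z)\in K\}.
\]
Since $\tau$ is convex and strictly increasing, $Y$ is closed and convex and satisfies (a). At the midpoint of two distinct points of $Y$ the inequality defining $K$ is strict, so the midpoint can be increased within $Y$. This gives (b). For $q=\nabla U(R)$ and $z\in Y$, concavity gives $q\cdot z\le q\cdot\tau(z)\le0$, which is (c).

Starting from any $z\in Y$, one can deposit more of any token $i$ and withdraw a little more of any other token $j$. Thus
\begin{equation}\label{eq:nomax}
p_i=0<p_j\quad\Longrightarrow\quad z\mapsto p\cdot z\text{ has no maximizer in }Y.
\end{equation}
In particular $\pi(p)>0$ for such $p$, so (d) holds vacuously. The two main cases are
\[
U(x)=\sum_i w_i\log x_i,\qquad\qquad U(x)=\sum_i\log x_i+\log\Big(\sum_i x_i-\kappa\Big),
\]
with $w_i,\kappa>0$. These are the \emph{weighted pools} \cite{Bal} and the \emph{StableSwap pools} \cite{Curve}. Indeed, the StableSwap equation on $d$ tokens, with amplification $\alpha>1$ and invariant $H$, is
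\[
\alpha\sum_i x_i+H=\alpha H+\frac{H^{d+1}}{d^d\prod_i x_i}.
\]
For $\kappa=H(1-1/\alpha)$ it reads $(\sum_i x_i-\kappa)\prod_i x_i=(H-\kappa)(H/d)^d$. Every pair $(R,\kappa)$ with $\sum_i R_i>\kappa$ arises from exactly one $H>\kappa$.
\end{Examples}

\begin{Lemma}\label{lem:idle}
Let $Y$ be a pool on $I$. Let $\bar p\in\R^n_{\ge0}$ have support $T$, with $T\cap I\ne\emptyset$ and $\pi(\bar p)=0$.

(a) If $p^k\in\PP_n$ and $p^k\to\bar p$, then $y(p^k)\to0$.

(b) If $z\in Y$ and $\bar p\cdot z=0$, then $z\le0$.

(c) If $p\ge0$ is close enough to $\bar p$ and $p_T=\bar p_T$, then $\pi(p)=0$.
\end{Lemma}

\begin{proof}
If $I\subset T$, then $\bar p_I$ is a spot price. Continuity gives (a), uniqueness gives (b), and (c) is trivial. Otherwise $\pi$ vanishes near $\bar p$ by Definition \ref{def:pool}(d), which gives (a) and (c). For (b), note that $tz_i=(\bar p+te_i)\cdot z\le0$ for small $t>0$, where $e_i$ is the $i$-th unit vector.
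\end{proof}

\subsection{Virtual agents}

The optimal swap has value $\pi(p)$, so it violates Walras's law. To turn it into an agent, we must decide in which tokens the batch keeps this value.

\begin{Definition}\label{def:rule}
A \emph{surplus rule} for a pool is a continuous map $s:\PP_n\to\R^n_{\ge0}$, homogeneous of degree $0$, with $p\cdot s(p)=\pi(p)$. Its \emph{virtual agent} is the supply function $y-s$.

Number the tokens of the pool $1,\dots,d$. For $0\le i\le d$ put
\[
\pi^{(i)}(p)=\inf\{\pi(a):\ a\ge p,\ a_j=p_j\text{ for }j>i\}.
\]
The \emph{incremental rule} is $s_i(p)=\big(\pi^{(i-1)}(p)-\pi^{(i)}(p)\big)/p_i$, with $s$ zero outside the pool.
\end{Definition}

The functions $\pi^{(i)}$ are finite and convex, hence continuous on $\PP_I$. They are homogeneous of degree $1$ and nonincreasing in $i$. We have $\pi^{(0)}=\pi$, and $\pi^{(d)}=0$ because a large multiple of a spot price dominates $p$. So the incremental rule is a surplus rule. Informally, it makes the tokens too expensive to deposit, one after another, and credits each token with the profit that is lost. Dividing a total by successive marginal contributions is familiar from cooperative games \cite{Shapley}.

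\begin{Remark}\label{rem:rules}
For a one-way AMM, $\pi$ is nondecreasing in $p_{\rm out}$ and vanishes for large $p_{\rm in}$. With either numbering, the incremental rule therefore keeps $f(h(r))/r-h(r)$ units of the incoming token and nothing else. This recovers the surplus and the virtual agent of \cite[\S 5]{Walraswap}. The agent takes $f(h(r))/r$ units of the incoming token. This tends to infinity as $r\to0$, so it connects ${\rm in}\to{\rm out}$.

For a pool of Examples \ref{ex:pools}(II), every virtual agent connects any two tokens of the pool. Otherwise $y(p^k)\ge y(p^k)-s(p^k)$ would be bounded along a sequence with $\bar p_i=0<\bar p_j$. A limit point of $y(p^k)$ would maximize $\bar p\cdot z$, contrary to \eqref{eq:nomax}.
\end{Remark}

\begin{Definition}
A pool is \emph{substitutable} if its optimal swap $y$ satisfies WGS.
\end{Definition}

\begin{Proposition}\label{prop:subst}
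Every two-token pool is substitutable. So is every pool of Examples \ref{ex:pools}(II) with $D=\PP_I$ and $U(x)=\sum_i u_i(x_i)$, for all fees. In particular, weighted pools are substitutable.
\end{Proposition}

\begin{proof}
Let $p\le q$ in $\PP_I$, with $p\ne q$ and $p_i=q_i$. For two tokens $i,j$, optimality gives $(q-p)\cdot(y(q)-y(p))\ge0$, so $y_j(q)\ge y_j(p)$. Then $p\cdot y(q)\le p\cdot y(p)$ gives $y_i(q)\le y_i(p)$.

In the second case, $Y$ is defined by $\sum_j g_j(z_j)\le0$, where $g_j(t)=u_j(R_j)-u_j(R_j-\tau(t))$ is strictly convex. Slater's condition holds, so there are $\lambda,\lambda'>0$ with
\[
p_j/\lambda\in\partial g_j(y_j(p)),\qquad q_j/\lambda'\in\partial g_j(y_j(q))\qquad(j\in I).
\]
If $y_i(q)>y_i(p)$, strict convexity gives $\lambda'<\lambda$. Then $q_j/\lambda'>p_j/\lambda$, and hence $y_j(q)\ge y_j(p)$, for every $j$. This contradicts the optimality of $y(p)$.
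\end{proof}

\begin{Theorem}\label{thm:virtual}
(a) If a pool is substitutable and $s$ is its incremental rule, then $-s$ satisfies WGS. Hence the virtual agent $y-s$ is a trade order.

(b) A pool is substitutable if and only if, for every $q\in\PP_I$, there is a trade order $\varphi$ on $\PP_I$ with $\varphi\le y-y(q)$.
\end{Theorem}

For a constant function pool without fees, $y-y(q)$ is the optimal swap of the pool after it has been moved to the price $q$. So (b) says that such a pool has a WGS virtual agent in each of these states exactly when it is substitutable.

\begin{proof}
(a) We begin with two standard facts: substitutability makes the profit function submodular (see \cite{MS}), and partial minimization preserves submodularity \cite{Topkis}. Given $p,q$, put $v=p\vee q-p=q-p\wedge q$. The points $p+tv\ge p\wedge q+tv$ agree on the support of $v$, so $v\cdot y(p+tv)\le v\cdot y(p\wedge q+tv)$. Integrating over $t\in[0,1]$ gives
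\begin{equation}\label{eq:submod}
\pi(p\vee q)+\pi(p\wedge q)\le\pi(p)+\pi(q).
\end{equation}
If $a$ and $b$ are admissible in the infima defining $\pi^{(i)}(p)$ and $\pi^{(i)}(q)$, then $a\vee b$ and $a\wedge b$ are admissible for $p\vee q$ and $p\wedge q$. Thus every $\pi^{(i)}$ satisfies \eqref{eq:submod}.

Now write
\[
p_is_i(p)=\sup_{t\ge0}\big[\pi^{(i-1)}(p)-\pi^{(i-1)}(p+te_i)\big].
\]
Let $p\le q$ and $p_i=q_i$. The vectors $p+te_i$ and $q$ have minimum $p$ and maximum $q+te_i$. By submodularity, the bracket at $p$ is at most the bracket at $q$. Therefore $s_i(p)\le s_i(q)$.

(b) The set $Y-y(q)$ satisfies (a)--(c) of Definition \ref{def:pool}, with optimal swap $y-y(q)$ and spot price $q$. The construction above used only these conditions, so it provides $\varphi$ when $y$ satisfies WGS.

Conversely, let $\varphi\le y-y(q)$ be a trade order. Then $\varphi(q)\le0$, so $\varphi(q)=0$ by Walras's law. For $p\le q$ with $p_i=q_i$ we get $y_i(p)-y_i(q)\ge\varphi_i(p)\ge\varphi_i(q)=0$.
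\end{proof}

For a weighted pool without fees, the Cobb--Douglas agent given by Trading Rule U of \cite{Augmenting} is already a WGS virtual agent. The incremental rule covers fees and all other substitutable pools.

\section{Batch exchange with multi-token AMMs}\label{sec:batch}

A \emph{market} consists of a finite family $\OO$ of trade orders, with sum $\varphi$, and a finite family of pools $(Y_c)_{c\in\CC}$.

\begin{Definition}
A \emph{batch} is a price vector $p\in\PP_n$ together with trades $z_c\in Y_c$. Its \emph{surplus} is $\varphi(p)+\sum_c z_c$, and it is \emph{feasible} if the surplus is nonnegative. The surplus obtained with optimal swaps is
\[
S(p)=\varphi(p)+\sum_c y_c(p).
\]
We call $p$ a \emph{clearing price} if $S(p)\ge0$.
\end{Definition}

\begin{Theorem}[Fundamental theorem for multi-token AMMs]\label{thm:main}
Consider any market.

(a) A clearing price exists if and only if a feasible batch exists. In that case there is a clearing price $p$ such that $S_i(p)>0$ for every token $i$ in which some feasible batch has a positive surplus.

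(b) Let $s_c$ be surplus rules. If the orders and the virtual agents $y_c-s_c$ form a connected family, there is a clearing price $p$ with
\begin{equation}\label{eq:rule}
S(p)=\sum_c s_c(p).
\end{equation}

(c) Suppose that the pools are substitutable and the $s_c$ are their incremental rules. Then all solutions of \eqref{eq:rule} give the same trade for each order, and the same swap and surplus for each pool.
\end{Theorem}

\begin{proof}
(a) A clearing price gives a feasible batch. We prove the converse, together with the assertion on positive surpluses, by induction on $n$.

\emph{Step 1: a limit price.} Let $\pi=\sum_c\pi_c$, so that $p\cdot S(p)=\pi(p)$. Then
\[
\Phi_i(p)=S_i(p)-\frac{\pi(p)}{np_i}
\]
is a supply function: it is the sum of the orders and of the virtual agents that spread each profit equally over all tokens. Take an approximating sequence $p^k\to\bar p$ for $\Phi$.

Suppose first that $\bar p\in\PP_n$, as is always the case for $n=1$. Then $S_i(\bar p)=\pi(\bar p)/(n\bar p_i)$, so $\bar p$ is a clearing price. If $\pi(\bar p)>0$, all its surpluses are positive and we are done. If $\pi(\bar p)=0$, then every $y_c(\bar p)$ is zero and $\varphi(\bar p)=0$. For any batch we then have $\bar p\cdot z_c\le0$, and $\bar p\cdot\varphi(p)\le0$ by Lemma \ref{lem:log}. So every feasible batch has zero surplus, and we are done again.

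Now suppose that the support $T$ of $\bar p$ has a nonempty complement $J$. For $j\in J$, the quantity $\pi(p^k)/(np^k_j)=S_j(p^k)-\Phi_j(p^k)$ is bounded above. Hence $\pi(p^k)\to0$, and lower semicontinuity gives
\begin{equation}\label{eq:noprofit}
\pi_c(\bar p)=0\qquad(c\in\CC).
\end{equation}
By Lemma \ref{lem:idle}(a), $y_c(p^k)\to0$ for every pool that contains a token of $T$. Also $\Phi_T(p^k)\to0$ by \eqref{eq:perturb}. It follows that $\varphi_T(p^k)\to0$. Every order is bounded along $p^k$, so Lemma \ref{lem:split} applies to $\varphi$.

\emph{Step 2: feasible batches split.} Let $(p,(z_c))$ be any feasible batch, with surplus $\sigma$. Then
\[
0\le\bar p\cdot\sigma=\bar p\cdot\varphi(p)+\sum_c\bar p\cdot z_c.
\]
Each term on the right is nonpositive, by Lemma \ref{lem:split}(a) and \eqref{eq:noprofit}. So all of them vanish, and $\sigma_T=0$. By Lemma \ref{lem:idle}(b), $z_c\le0$ for every pool that contains a token of $T$. Therefore $\varphi_T(p)\ge0$, and $\bar p\cdot\varphi(p)=0$ forces $\varphi_T(p)=0$.

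Since a feasible batch exists, Lemma \ref{lem:split}(c) provides a trade order $\varphi'$ on $J$. Let the \emph{reduced market} consist of $\varphi'$ and the pools whose tokens all lie in $J$. For every feasible batch as above, Lemma \ref{lem:split}(b) gives $\varphi'(p_J)=\varphi_J(p)$, and the discarded pools have $z_c\le0$. So $p_J$ and the remaining trades form a feasible batch of the reduced market, with surplus at least $\sigma_J$.

\emph{Step 3: reassembling.} By induction, the reduced market has a clearing price $u$ whose surplus $S'(u)$ is positive wherever some feasible reduced batch has a positive surplus. For large $L$, homogeneity and Lemma \ref{lem:idle}(c) show that every discarded pool has optimal swap zero at $(L\bar p_T,u)$. Hence, for large $L$,
\[
S(L\bar p_T,u)=(0,S'(u))\ge0.
\]
By Step 2, this vector is positive wherever some feasible batch has a positive surplus.

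\smallskip
(b) Apply Proposition \ref{prop:connected} to the orders and the virtual agents.

\smallskip
(c) We adapt the argument of \cite[Theorem 4.3]{Walraswap}, a result credited there to Polterovich and Spivak. The supply function $\Phi=S-\sum_c s_c$ is the sum of the orders, the maps $y_c$ and the maps $-s_c$. Each of these satisfies WGS, by Theorem \ref{thm:virtual}. Let $p,q$ be zeros of $\Phi$, fix $i$, and scale $q$ so that $q_i=p_i$. At $m=p\wedge q$, WGS gives $\Phi(m)\ge0$, so $\Phi(m)=0$ by Walras's law. Each summand $\chi$ has $\chi_i(m)\ge\chi_i(p)$ and $\chi_i(m)\ge\chi_i(q)$. The totals are equal, so $\chi_i(p)=\chi_i(m)=\chi_i(q)$.
\end{proof}

\begin{Remark}
By Remark \ref{rem:rules}, part (b) for pairwise orders, one-way AMMs and incremental rules gives the prices and the surplus formula of \cite[Theorem 6.4]{Walraswap}. Part (b) is itself a result of classical type, in which pools act as firms \cite{AD}. The new content lies in part (a), which has no connectivity assumption, and in the WGS property behind part (c).
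\end{Remark}

For pairwise orders we can identify the only obstruction to clearing. The terminology and the form of the criterion follow Gale's existence theorem for linear exchange economies \cite{Gale}.

\begin{Definition}
In a market with pairwise orders, a nonempty set $T$ of tokens is \emph{self-sufficient} if:

(i) no order sells, at any price, a token of $T$ for a token outside $T$;

(ii) there is $\bar p\ge0$ with support $T$ such that $\pi_c(\bar p)=0$ for all $c$, and the orders with both tokens in $T$ sum to zero at $\bar p_T$.

\noindent Such a set is an \emph{obstruction} if some order buys, at every price, a positive amount of a token of $T$ with a token outside $T$.
\end{Definition}

\begin{Corollary}\label{cor:pairwise}
A market with pairwise orders has a clearing price if and only if it has no obstruction. In particular, it has one whenever each order vanishes at some price.
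\end{Corollary}

\begin{proof}
Let $T$ be an obstruction, and value the surplus of any batch at $\bar p$. The pools contribute at most zero, and so do the orders inside $T$ taken together, by Lemma \ref{lem:log}. By (i), each remaining order contributes at most zero, and one contributes a negative amount. So no batch is feasible.

For the converse we use induction on $n$. Step 1 above did not use a feasible batch. It gives either a clearing price or a sequence $p^k\to\bar p$ with support $T\ne I_n$, along which each order is bounded and $\varphi_T(p^k)\to0$. Consider an order on $i\in T$ and $j\in J=I_n\setminus T$. If it sold $b>0$ units of $i$ at some price, then by WGS it would buy at least $bp^k_i/p^k_j\to\infty$ units of $j$ for large $k$. This proves (i). By Walras's law its $i$-th coordinate tends to zero, so the orders inside $T$ sum to zero at $\bar p_T$. With \eqref{eq:noprofit}, this shows that $T$ is self-sufficient.

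Since $T$ is not an obstruction, each order on $i\in T$ and $j\in J$ vanishes at some price. By WGS and (i), it vanishes whenever $p_j/p_i$ is small.

Consider the market formed by the orders and pools inside $J$. If it had an obstruction $T'$ with price $\bar p'$, then $T\cup T'$ would be an obstruction of the original market, with price $\bar p+t\bar p'$ for small $t>0$. Here (ii) follows from the previous paragraph and Lemma \ref{lem:idle}(c). So by induction the market on $J$ has a clearing price $u$, and $(L\bar p_T,u)$ is a clearing price for large $L$.
\end{proof}

\begin{Examples}\label{ex:sharp}
In each of the following cases a feasible batch exists, but none uses optimal swaps.

(I) \emph{Without WGS.} Take a constant-product pool on tokens $1,2$ with reserves $(100,100)$ and no fee. One agent sells $g(r)=\max(0,1-|r-3|)$ units of $1$ for $2$, where $r=p_2/p_1$. A market order sells one unit of $3$ for $2$. At $p=(1,3,1)$, swapping one unit of $1$ yields $100/101>2/3$ units of $2$, so the batch is feasible. For $r>1$, the optimal swap needs $100(\sqrt r-1)>g(r)$ units of $1$. For $r\le1$, token $2$ is demanded and nobody supplies it.

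(II) \emph{Without uniqueness of optimal swaps.} Take $f(x)=\min(x,2)$ from token $1$ to token $2$. Two market orders sell one unit of $1$ and one unit of $3$, both for $2$. At $p=(1,2,1)$, swapping one unit is feasible. If $p_1<p_2$, an optimal swap needs two units of $1$. If $p_1\ge p_2$, the orders demand more than one unit of $2$, and at most one is available.

(III) \emph{Without finite initial rates.} Take $f(x)=\sqrt x/(1+\sqrt x)$ and no orders. The empty batch is feasible, but every optimal swap needs a positive input.
\end{Examples}

\section{Computation of clearing prices}\label{sec:computation}

We call $p\in\PP_n$ an \emph{$\eps$-clearing price} if $S_i(p)\ge-\eps$ for every $i$. By Lemma \ref{lem:perturb}, applied to the orders and any virtual agents, every market has one for every $\eps>0$.

\begin{Definition}\label{def:computable}
A class of finitely encoded markets is \emph{computable} if there is a polynomial $P$ with the following properties, for every market of encoding length $\ell\ge n+|\OO|+|\CC|$ and every integer $b\ge1$.

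(a) Each order and pool supplies at most $2^{P(\ell)}$ units of each token, and each pool has a spot price with coordinates in $[1,2^{P(\ell)}]$.

(b) On $[2^{-b},2^b]^n$, the orders and the optimal swaps are $2^{P(\ell+b)}$-Lipschitz. At a rational point of this box they can be evaluated within $2^{-b}$, in time polynomial in $\ell$, $b$ and the length of the point.
\end{Definition}

\begin{Proposition}
Markets of piecewise linear orders and weighted pools with fees, all given by rational data, form a computable class.
\end{Proposition}

\begin{proof}
Only (b) for the pools needs an argument. The optimality conditions say that the final reserves $x=R-\tau(y(p))$ are
\[
x_i=\operatorname{median}\big(\gamma\lambda w_i/p_i,\ R_i,\ \gamma'\lambda w_i/p_i\big),
\]
where $\lambda$ is any root of $F(\lambda)=\sum_i w_i\log(x_i/R_i)$. Each term of $F$ is continuous and nondecreasing in $\lambda$, and a root lies between the least and the greatest of the numbers $p_iR_i/w_i$. Since the terms move in the same direction, $|F(\lambda)|\le\eta$ determines $\log x_i$ within $\eta/w_i$. So bisection evaluates $y$ in polynomial time. If all prices change by factors in $[e^{-t},e^t]$, monotonicity gives a new root in $[e^{-t}\lambda,e^t\lambda]$. Each $x_i$ then changes by a factor in $[e^{-2t},e^{2t}]$, which gives the Lipschitz bound.
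\end{proof}

\begin{Theorem}\label{thm:algorithm}
For a computable class of markets with substitutable pools, a rational $\eps$-clearing price can be found in time polynomial in $\ell$ and $\log(1/\eps)$, for $0<\eps<1$.
\end{Theorem}

Theorem \ref{thm:virtual} reduces the problem to a WGS exchange economy. For such economies the ellipsoid approach is due to Codenotti, Pemmaraju and Varadarajan \cite{CPV}. We give the details for our setting.

\begin{proof}
Let $s_c$ be the incremental rules. We first check that they can be evaluated. Given $p$, a pool has a spot price $w\ge p$ with coordinates at most $W=2^{P(\ell)}\max_j p_j$. By \eqref{eq:submod}, $\pi(a\wedge w)\le\pi(a)$. So the infimum defining $\pi^{(i)}(p)$ may be restricted to $a_j\le W$. It is then the minimum of a convex function over an explicit box. The value $a\cdot y(a)$ and the gradient $y(a)$ are exponentially bounded on that box and can be approximated in polynomial time. Hence the ellipsoid method \cite{GLS} computes the minimum to $b$ bits in polynomial time.

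By Theorem \ref{thm:virtual}, $\Phi=S-\sum_c s_c$ is a trade order. We may take $\eps$ to be a power of $2$, and it suffices to find a $3\eps$-clearing price. Let $M$, $a$ and $q\in\Delta_a$ be as in Lemma \ref{lem:perturb}, so that $S(q)\ge\Phi(q)\ge-\eps$. For $p\in\Delta_{a/2}$ put
\[
\Psi_i(p)=\Phi_i(p)+\eps\Big(1-\frac1{np_i}\Big).
\]
Then $p\cdot\Psi(p)=0$. Lemma \ref{lem:log}, equation \eqref{eq:perturb} and Pinsker's inequality give
\begin{equation}\label{eq:cut}
(q-p)\cdot\Psi(p)\le-\eps\sum_i q_i\log\frac{q_i}{p_i}+\frac\eps n\sum_i\Big(\log\frac{q_i}{p_i}+1-\frac{q_i}{p_i}\Big)\le-\frac\eps2\|p-q\|^2,
\end{equation}
where the norm is Euclidean. On $\Delta_{a/2}$, Walras's law gives $\|\Psi\|\le B:=2n(M+1)/a$. Let $K\ge1$ be a Lipschitz constant of $S$ on that set, and put
\[
\delta=\eps/K,\qquad r=\min\big(a/2,\ \eps\delta^2/(8B)\big).
\]
Then $\log(1/r)$ is polynomially bounded. Let $Q\subset\Delta_{a/2}$ be the ball of radius $r$ about $q$ in the hyperplane $\sum_i x_i=1$.

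Run the central-cut ellipsoid method in that hyperplane. If the center $p$ is outside $\Delta_{a/2}$, a violated inequality separates it from $Q$. Otherwise compute each $S_i(p)$ within $\eps/2$, and stop if all computed values are at least $-5\eps/2$. In that case $p$ is $3\eps$-clearing. If we do not stop, then $\|p-q\|>\delta$. Compute a rational vector $g$ with $\|g-\Psi(p)\|\le\eps\delta^2/8$. For $x\in Q$, inequality \eqref{eq:cut} gives
\[
(x-p)\cdot g\le-\frac{\eps\delta^2}2+rB+\sqrt2\,\frac{\eps\delta^2}8<0.
\]
So $g$ separates $p$ from $Q$. Given such cuts, the method encloses $Q$ in an ellipsoid of volume at most $v$, in time polynomial in the input size and $\log(1/v)$ \cite[Theorem 3.2.1]{GLS}. Taking $v$ to be below the volume of $Q$ shows that it must stop in polynomial time.
\end{proof}

Theorem \ref{thm:main}(a) does not need substitutability. The next result shows that computation can be hard without it.

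\begin{Theorem}\label{thm:hard}
It is PPAD-hard to find an $n^{-2}$-clearing price in a market of piecewise linear pairwise trade orders and StableSwap pools without fees. Here the number of tokens of each pool and its rational parameters $(R,\kappa)$ are part of the input. Hardness holds even for markets that have an exact clearing price.
\end{Theorem}

\begin{Remark}
Garg and Vazirani \cite{GV} prove PPAD-hardness for linear utilities with separable piecewise linear production. Following Jain and Varadarajan \cite{JV}, they move the nonlinearity of an economy into its firms. In their model, profits are spent by designated owners. Theorem \ref{thm:hard} allows the surplus to be left in any tokens, and it uses one specific family of pools. We do not know the complexity for StableSwap pools with a bounded number of tokens or with bounded amplification.
\end{Remark}

\section{Application to the exchange protocol}\label{sec:protocol}

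Our model ignores gas costs and charges pool fees on net amounts. Within it, the results bear on three parts of the design in \cite[\S 8]{Walraswap}.

\medskip
(a) The protocol secures connectivity through affiliated AMMs and by pruning tokens. By Corollary \ref{cor:pairwise}, neither measure is needed for existence when all orders are continuous limit orders.

(b) Solvers are expected to use the swaps that are optimal at the batch prices. By Theorem \ref{thm:main}(a), this requirement never makes a set of orders impossible to settle if it could be settled without it.

(c) Suppose that all pools are of the kind in Examples \ref{ex:pools}(II) and that, together with the orders, they connect the tokens. Then the whole surplus can be collected in any one token $j$: apply Theorem \ref{thm:main}(b) with $s_c=(\pi_c/p_j)e_j$. Theorem \ref{thm:algorithm} does not cover this choice of rule.

\appendix

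\section{Hardness for StableSwap pools}\label{app:hard}

We reduce from the threshold games of Papadimitriou and Peng \cite{PP}. Given a directed graph with vertex set $V$, a \emph{$\theta$-equilibrium} is a vector $t\in[0,1]^V$ such that, for every $v$,
\[
\sum_{u\to v}t_u>\tfrac12+\theta\ \Rightarrow\ t_v\le\theta,\qquad\quad
\sum_{u\to v}t_u<\tfrac12-\theta\ \Rightarrow\ t_v\ge1-\theta.
\]
Finding one is PPAD-hard for every constant $\theta<1/6$, even when all in-degrees and out-degrees are at most $2$ \cite[\S 4.3]{DFHM}. We take $\theta=1/8$.

The idea is that a large unbalanced StableSwap pool imposes, approximately, two linear constraints on a trade. With three groups of tokens, only one direction of trade remains. The pool then acts as a reversible basket and earns almost no profit.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $N=|V|$ and $k=N^4$. By adding isolated vertices, we may assume that $N$ is large. All $O(\cdot)$ and $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the instance. Let $d^-_v$ and $d^+_v$ be the in-degree and out-degree of $v$.

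\medskip\noindent\textbf{The market.} The \emph{base tokens} are $0$ and two tokens $v,\bar v$ for each vertex. Their reference prices are
\[
q_{\bar v}=2,\qquad q_0=65,\qquad q_v=128.
\]
For each $v$ there is a StableSwap pool on $3k^2$ new tokens, which we call \emph{coins}. They form three groups of $k^2$ coins, attached to $\bar v$, $0$ and $v$ respectively. A coin $a$ attached to $j$ has reference price $q_a=q_j$ and is joined to $j$ by a peg of depth $k^5$. The pool has parameters
\[
R_a=\frac1{k(q_a-1)},\qquad \kappa=\sum_a R_a-\frac1k.
\]
Thus $\partial_aU(R)=kq_a$, and $q$ is a spot price of every pool.

Normalize prices by $p_0=65$ and write $p_v=128+\xi_v$. For each $v$ there are two continuous limit orders of size $k^2$. The first sells $0$ for $v$; it is zero for $\xi_v\ge0$ and fully executed for $\xi_v\le-1/k$. The second sells $v$ for $0$; it is zero for $\xi_v\le1/4$ and fully executed for $\xi_v\ge1/4+1/k$. Finally, there are market orders that sell:
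\begin{itemize}
\item for each vertex $v$, one unit of $v$ for $0$, and $(132-64d^-_v)/65$ units of $0$ for $v$;
\item for each arc $u\to v$, $32$ units of $\bar u$ for $v$, and $32$ units of $u$ for $0$.
\end{itemize}
The market has polynomial size. The pegs and the pools connect all tokens, so a clearing price exists by Remark \ref{rem:rules} and Theorem \ref{thm:main}(b).

Let $p$ be any $n^{-2}$-clearing price, and write $S=S(p)$. Since $n\ge k$, the negative coordinates of $S$ have total absolute value at most $1/k$.

\medskip\noindent\textbf{Step 1: first bounds.} We have $q\cdot S\ge-128/k$. The market orders contribute at most $O(N)$ to $q\cdot S$, and every other contribution is nonpositive. Indeed, a pool contributes at most $\pi_c(q)=0$. A peg with price ratio $r$ contributes $-q_jk^5(1-r)^2/r$. The two limit orders at $v$, when selling $b$ units, contribute $65b\xi_v/p_v$ and $-b\xi_v$ respectively.

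Consequently $\|S\|_1=O(N)$, and each of these contributions is at least $-O(N)$. A fully executed limit order would contribute at most $-k/2$. For large $N$ it follows that
\begin{equation}\label{eq:bands}
p_a/p_j=1+O(k^{-2})\ \text{ for $a$ attached to $j$},\qquad -\frac1k<\xi_v<\frac14+\frac1k.
\end{equation}

\medskip\noindent\textbf{Step 2: prices in a pool.} Fix the pool of $v$, with optimal swap $y=y(p)$. Write its final reserves as $x_a=R_a(1+\eta_a)$, and put $\eta_*=k\sum_a R_a\eta_a$. Then $\sum_a x_a-\kappa=(1+\eta_*)/k$. The pool constraint is binding, and $p$ is proportional to $\nabla U(x)$ on the coins. So for some $\lambda>0$,
\begin{equation}\label{eq:foc}
\sum_a\log(1+\eta_a)+\log(1+\eta_*)=0,\qquad
p_a=\lambda\,\frac{q_a-1}{1+\eta_a}+\mu,\qquad \mu=\frac\lambda{1+\eta_*}.
\end{equation}
Let $\omega(t)=t-\log(1+t)\ge0$. By the first equation and Step 1,
\[
\sum_a\omega(\eta_a)+\omega(\eta_*)=\sum_a\eta_a+\eta_*=-k\,q\cdot y=O(Nk).
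\]
Each group has $k^2$ coins, so it contains a coin with $\omega(\eta_a)=O(N/k)$, and hence with $\eta_a=o(1)$. Apply \eqref{eq:foc} to such coins in the groups of $0$ and $v$. This shows first that the positive numbers $\lambda,\mu$ are bounded, and then that
\[
64\lambda+\mu=65+o(1),\qquad 127\lambda+\mu=128+\xi_v+o(1).
\]
Thus $\lambda=1+\xi_v/63+o(1)$ and $\mu=1-64\xi_v/63+o(1)$. Both lie in $[1/2,2]$, so $\eta_*$ and $\log(1+\eta_*)$ are bounded. The coin chosen in the group of $\bar v$ now gives
\begin{equation}\label{eq:negation}
p_{\bar v}=\lambda+\mu+o(1)=2-\xi_v+o(1).
\end{equation}
In particular, all prices lie in $[1,129]$. By \eqref{eq:bands} and \eqref{eq:foc}, the numbers $1/(1+\eta_a)$ within a group differ by $O(k^{-2})$. Hence $\delta:=\max_a|\eta_a|=o(1)$, and the $\eta_a$ within a group also differ by $O(k^{-2})$.

\medskip\noindent\textbf{Step 3: the surplus is small.} The first equation of \eqref{eq:foc} gives $\sum_a\eta_a=O(k^2\delta^2+1)$. For $j\in\{\bar v,0,v\}$, let $Z_j$ be the sum of $y_a=-R_a\eta_a$ over the group of $j$ in this pool. Then
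\[
Z_{\bar v}+Z_0+Z_v=-\frac{\eta_*}k=O(1/k),\qquad
Z_{\bar v}+64Z_0+127Z_v=-\frac1k\sum_a\eta_a=O(k\delta^2+1/k).
\]
Therefore
\begin{equation}\label{eq:basket}
Z_v=Z_{\bar v}+O(k\delta^2+1/k),\qquad Z_0=-2Z_{\bar v}+O(k\delta^2+1/k).
\end{equation}

For $j\in\{v,\bar v\}$, let $\hat S_j$ be the total surplus of $j$ and of the coins attached to it. The peg of a coin $a$ supplies $S_a-y_a$ units of $a$ and takes $p_a/p_j$ times as many units of $j$. Over a group, $\sum_a|S_a-y_a|=O(N+k)$. By \eqref{eq:bands}, the pegs contribute $O(1/k)$ to $\hat S_j$. Let $\beta_v$ be the net supply of $v$ by its two limit orders. We obtain
\begin{equation}\label{eq:classes}
\begin{aligned}
\hat S_{\bar v}&=32d_v^++Z_{\bar v}+o(1),\\
\hat S_v&=32d_v^++Z_v+1+\beta_v-\frac1{p_v}\Big(132-64d_v^-+32\sum_{u\to v}p_{\bar u}\Big)+o(1).
\end{aligned}
\end{equation}
The first line and $\|S\|_1=O(N)$ give $Z_{\bar v}=O(N)$. In the group of $j$ we have $\eta_a=-(q_j-1)Z_j/k+O(k^{-2})$. So \eqref{eq:basket} gives $k\delta=O(N+k\delta^2)$. Since $\delta=o(1)$, we conclude that $\delta=O(N/k)$ and $k\delta^2=O(N^{-2})$.

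By \eqref{eq:foc}, the profit of the pool is
\[
p\cdot y=-\frac\lambda k\sum_a\frac{\eta_a}{1+\eta_a}-\frac{\mu\eta_*}k=O(k\delta^2+1/k)=O(N^{-2}).
\]
Summing over the $N$ pools gives $p\cdot S=O(1/N)$. All prices lie in $[1,129]$, and the negative part of $S$ is $O(1/k)$. Hence $\|S\|_1=o(1)$.

\medskip\noindent\textbf{Step 4: decoding.} Put $t_v=\min(1,\max(0,4\xi_v))$. By \eqref{eq:bands}, $t_v=4\xi_v+o(1)$. Subtract the two lines of \eqref{eq:classes}, and use \eqref{eq:negation}, \eqref{eq:basket} and $\|S\|_1=o(1)$. The result is
\[
p_v\beta_v=4-32\sum_{u\to v}\xi_u-\xi_v+o(1)=8\Big(\frac12-\sum_{u\to v}t_u\Big)-\xi_v+o(1).
\]
If $\sum_{u\to v}t_u>5/8$, the right side is at most $-1+o(1)$. Then the first limit order is active, so $\xi_v<0$ and $t_v=0$. If $\sum_{u\to v}t_u<3/8$, the right side is at least $3/4-o(1)$. Then the second limit order is active, so $\xi_v>1/4$ and $t_v=1$. Thus $t$ is a $\frac18$-equilibrium.
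\end{proof}

\end{document}
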